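# Sharp Convergence Rates for the Minimization of Lower Subdifferentiable Functions by Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plastria's cutting plane algorithm minimizes a lower subdifferentiable function on a polytope in $E^n$. It is known to converge when the lower subgradients $g_k$ are bounded. For $n\ge3$, and with no boundedness assumption, we prove that the optimality gap after $j$ steps is $O\big((\sum_{k<j}\|g_k\|^{-n/2})^{-2/n}\big)$. For bounded lower subgradients this gives the rate $j^{-2/n}$, which is the exact worst-case order if any optimal vertex may be chosen at each step. If all linear programs have unique solutions, the error may still be of order $j^{-3/(n+1)}$. Finally, for boundedly lower subdifferentiable functions, we give a rule for lengthening the lower subgradients under which the algorithm certifies a prescribed accuracy $\epsilon$ in $O(\log(1/\epsilon))$ steps. All constants depend on the dimension.

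**Key Words.** Lower subgradients, quasiconvex functions, cutting plane algorithm, rate of convergence, worst-case complexity.

## 1. Introduction

Plastria (Ref. 1) extended the cutting plane method of Kelley (Ref. 2) and Cheney and Goldstein (Ref. 3) to a class of quasiconvex objectives, replacing subgradients by lower subgradients. His main result (Ref. 1, Theorems 4.1 and 4.2) states that, if the lower subgradients are bounded, then all accumulation points are optimal and the lower bounds tend to the optimal value. No rate is stated. The proof is a packing argument, which yields $O(\epsilon^{-n})$ steps for accuracy $\epsilon$. This is also the estimate obtained by Lan (Ref. 4) for convex functions.

In the convex case, slow runs are known from an example of Nemirovski (see Ref. 5, Section 3.3) and from the spherical cap constructions of Zhang and Sun (Ref. 6). Related methods for quasiconvex problems were given by Xu (Ref. 7) and by Penot and Quang (Ref. 8). Good estimates are available for other algorithms, such as the subgradient method (Kiwiel, Ref. 9) and the center of gravity method (see Ref. 10). We know of no sharp estimate for Plastria's algorithm itself.

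It turns out that its behavior is governed by the lengths of the lower subgradients. After the preparations of Section 2, we show in Section 3 that boundedness may be replaced by the divergence of a series, as far as the best values and the lower bounds are concerned. For $n\ge3$ and bounded lower subgradients, the estimate $O(\epsilon^{-n})$ is reduced to $O(\epsilon^{-n/2})$.

Section 4 shows that this order is attained. It also shows that no rule for choosing among optimal solutions of the linear programs can guarantee an order below $\epsilon^{-(n+1)/3}$. Both examples use lower subgradients that are shortest on $E^n$.

In Section 5, we use the fact that a lower subgradient may always be lengthened. Given $\epsilon$ and a bound on the lower subgradients supplied, one auxiliary linear program per step determines lengths for which $O(\log(1/\epsilon))$ steps suffice. Section 6 lists some open questions.

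## 2. The Algorithm and Two Lemmas

Let $K\subset E^n$ be a polytope of diameter $D>0$. A vector $g$ is a *lower subgradient* of $f$ at $x$ on $K$ if

$$f(x)+\langle g,y-x\rangle\le f(y)\qquad\text{for all }y\in K\text{ with }f(y)<f(x).$$

The set of these vectors is $\partial^-f(x)$. The function is *lsd* if this set is nonempty at each point of $K$. It is *blsd with bound $N$* if the set always contains a vector of norm at most $N$.

We use the following facts (Ref. 1, Theorems 2.1–2.3 and 3.1). An lsd function on $K$ is lower semicontinuous, and so attains its minimal value $M$. A blsd function with bound $N$ is $N$-Lipschitz. A quasiconvex $N$-Lipschitz function on $E^n$ is blsd with bound $N$. If $g\in\partial^-f(x)$ and $\lambda\ge1$, then $\lambda g\in\partial^-f(x)$.

The algorithm starts from any $x_0\in K$. At step $k$, one chooses $g_k\in\partial^-f(x_k)$, sets

$$\ell_k(x)=f(x_k)+\langle g_k,x-x_k\rangle,$$

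and takes for $(x_{k+1},t_{k+1})$ any optimal solution of

$$(P_{k+1})\qquad \min t,\quad\text{s.t. } t\ge\ell_i(x),\ \ i=0,\dots,k,\quad x\in K.$$

Any sequence obtained in this way is called a *run*. No bound on $\|g_k\|$ is implied.

The sequence $(t_k)$ is nondecreasing, and $t_k\le M$. To see the latter by induction, let $x^*$ be the last minimizer of $f$ among $x_0,\dots,x_{k-1}$, or any minimizer if there is none. Let $i<k$. If $f(x_i)>M$, then $\ell_i(x^*)\le M$ by the definition of $g_i$. Otherwise, $x^*=x_m$ with $i\le m<k$, and either $i=m$ or $\ell_i(x^*)\le t_m\le M$. Thus $\ell_i(x^*)\le M$ in all cases. It follows that

$$\langle g_k,x_k-x_m\rangle\ge f(x_k)-t_m\ge0,\qquad k<m. \tag{1}$$

The *best value* and the *gap* are

$$F_j=\min_{k<j}f(x_k),\qquad \gamma_j=F_j-t_j.$$

The gap bounds both $F_j-M$ and $M-t_j$. The letters $c,C$ denote positive constants that depend only on the dimension, unless stated otherwise.

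The first lemma concerns sequences in which each point is separated from the convex hull of its successors. Such sequences were studied by Artstein, Milman, Szarek, and Tomczak-Jaegermann (Ref. 11). The device of displacing points along normals goes back to Dudley (Ref. 12).

**Lemma 2.1.** Let $0\le q<d$ and $L\ge1$. Let $y_1,\dots,y_T\in E^d$ have mutual distances at most 2, and let $\delta_1,\dots,\delta_T\in(0,1]$. Suppose that, for each $k$, there are vectors $v_k^0,\dots,v_k^q$ of norm at most $L$, spanning a parallelepiped of $(q+1)$-dimensional volume at least $1/L$, such that, for all $m>k$,

$$\langle v_k^0,y_k-y_m\rangle\ge\delta_k,\qquad \langle v_k^i,y_k-y_m\rangle\ge0,\quad i=1,\dots,q.$$

Then $\sum_k\delta_k^{(d+1-q)/2}\le C(d,L)$.

**Proof.** Let $Y_k$ consist of the points $z=y_k+\sum_i\alpha_iv_k^i+\omega$, where $1\le\alpha_i\le2$, the vector $\omega$ is orthogonal to all $v_k^i$, and $\|\omega\|^2\le\delta_k$. Its volume is at least $c(d,L)\,\delta_k^{(d-1-q)/2}$. It lies in the ball with center $y_1$ and radius $3+2dL$. For $z\in Y_k$ and $m>k$,

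$$\|z-y_m\|^2-\|z-y_k\|^2\ge2\delta_k+2\langle\omega,y_k-y_m\rangle+\|y_k-y_m\|^2\ge2\delta_k-\|\omega\|^2\ge\delta_k.$$

Put $\psi_k(z)=\min_{m\ge k}\|z-y_m\|^2$. For $k<T$, the difference $\psi_{k+1}-\psi_k$ is nonnegative everywhere and at least $\delta_k$ on $Y_k$. The sum of these differences is at most $(5+2dL)^2$ on the ball. Integration over the ball bounds the terms with $k<T$, and the last term is at most 1. □

The *width* of a compact set $X$ along $g$ is

$$W(X,g)=\max_X\langle g,\cdot\rangle-\min_X\langle g,\cdot\rangle.$$

The second lemma uses the volume of a parallel body as a potential, as do Liu, Paes Leme, and Schneider (Ref. 13).

**Lemma 2.2.** Let $X_1\supset\dots\supset X_{T+1}$ be nonempty compact convex sets in $E^n$ of diameter at most $D$. Let $r>0$ and $0<\alpha<1$. Suppose that, for each $k\le T$, there is $g\ne0$ with

$$\max_{X_k}\langle g,\cdot\rangle-\max_{X_{k+1}}\langle g,\cdot\rangle\ge\alpha\,[W(X_k,g)+2r\|g\|].$$

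Then $T\le n\alpha^{-n}\log(1+D/r)$.

**Proof.** Let $B$ be the unit ball. The bracket is the width of $X_k+rB$ along $g$. Shrink this body in the ratio $\alpha$ toward a point of it that maximizes $\langle g,\cdot\rangle$. The copy meets $X_{k+1}+rB$ only within a hyperplane. Hence

$$\operatorname{vol}(X_{k+1}+rB)\le(1-\alpha^n)\operatorname{vol}(X_k+rB).$$

All these volumes lie between $r^n\operatorname{vol}B$ and $(D+r)^n\operatorname{vol}B$, and the result follows. □

## 3. Convergence without a Bound on the Lower Subgradients

We begin with an estimate that concerns all iterates.

**Theorem 3.1.** Let $f$ be lsd on $K$. In any run, with $t_\infty=\lim t_k$,

$$\sum_{k:\,f(x_k)>t_\infty}\left(\frac{f(x_k)-t_\infty}{D\|g_k\|}\right)^{(n+1)/2}\le C.$$

**Proof.** By (1), for each index in the sum, $g_k\ne0$ and the quotient $\delta_k$ in parentheses is at most 1. Apply Lemma 2.1 to any finite set of these indices, with $q=0$, $y_k=x_k/D$, and $v_k^0=g_k/\|g_k\|$. □

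If the $g_k$ are bounded, it follows that $f(x_k)\to t_\infty$. Since $t_\infty\le M\le f(x_k)$, both $f(x_k)$ and $t_k$ tend to $M$. Thus Theorem 3.1 contains Theorems 4.1 and 4.2 of Ref. 1.

For the gap, the exponent can be lowered. This requires the optimality conditions of the linear programs, which have not been used so far.

**Theorem 3.2.** Let $n\ge2$, and let $p$ satisfy $p\ge n/2$ and $p>1$. Let $f$ be lsd on $K$. In any run, for each $j\ge1$ with $\gamma_j>0$,

$$S_j:=\sum_{k<j}\left(\frac{\gamma_j}{D\|g_k\|}\right)^p\le C(n,p).$$

**Proof.** We use induction on $j$, with $S_0=0$. Rescaling $x$ and $f$, and adding a constant to $f$, does not change these sums. We may therefore suppose that $D=1$, $F_j=0$, and $t_j=-1$. By (1), $g_k\neq0$ for $k<j$. Put $\delta_k=1/\|g_k\|$ and $u_k=\delta_kg_k$. Then $S_j=\sum_{k<j}\delta_k^p$, and

$$\langle u_k,x_k-x_m\rangle\ge\delta_k,\qquad k<m\le j. \tag{2}$$

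In particular, $\delta_k\le1$.

Let $j'$ be the largest index with $t_{j'}<-2$, or 0 if there is none. If $j'\geq1$, then $\gamma_{j'}>2$. So, in either case, $\sum_{k<j'}\delta_k^p\le S_{j'}/2$. Let $I=\{k\mid j'<k<j\}$, and note that $-2\le t_k\le-1$ on $I$. We will prove that

$$\sum_{k\in I}\delta_k^p\le C_1+S_j/4, \tag{3}$$

where $C_1$ depends only on $n$ and $p$. Then $\frac34S_j\le\frac12S_{j'}+1+C_1$, and induction gives $S_j\le4(1+C_1)$.

Let $k\in I$. By the optimality of $(x_k,t_k)$, there are weights $\mu_l\ge0$ with sum 1, supported on indices $l<k$ with $\ell_l(x_k)=t_k$, such that

$$\sum_l\mu_l\langle g_l,x-x_k\rangle\ge0,\qquad x\in K.$$

By Carathéodory's theorem, we may suppose that at most $n+1$ weights are positive. Choose $i$ with $\mu_i\ge1/(n+1)$, and call it the *parent* of $k$.

For $m>k$, the numbers $t_m-\ell_l(x_m)$, $l<k$, are nonnegative, and their weighted mean is at most $t_m-t_k$. Hence

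$$0\le t_m-\ell_i(x_m)\le(n+1)(t_m-t_k).$$

Since $\ell_i(x_m)=t_k+\langle g_i,x_m-x_k\rangle$, we obtain

$$|\langle u_i,x_k-x_m\rangle|\le n\delta_i(t_m-t_k). \tag{4}$$

Write $u_k=b_ku_i+e_k$, with $e_k$ orthogonal to $u_i$, and put $a_k=\|e_k\|$. Both $|b_k|$ and $a_k$ are at most 1. Let $\kappa\in(0,1)$ be a constant to be fixed below, and put $L=1+n/\kappa$. We divide $I$ into three classes. In each of them, $i$ denotes the parent of $k$.

*Class 1: $a_k>\kappa\delta_i$.* Consider the points $y_k=(x_k,t_k)\in E^{n+1}$ and the vectors

$$v_k^0=(e_k/a_k,\,-n\delta_i/a_k),\qquad v_k^1=(u_i,\,-n\delta_i),\qquad v_k^2=(0,-1).$$

These vectors have norm at most $L$ and span a parallelepiped of volume 1. For $m>k$ in $I$, (2) and (4) give

$$\langle v_k^0,y_k-y_m\rangle\ge\langle u_k,x_k-x_m\rangle/a_k\ge\delta_k.$$

The products of $v_k^1$ and $v_k^2$ with $y_k-y_m$ are nonnegative, by (4) and by $t_m\ge t_k$. Lemma 2.1, with $d=n+1$ and $q=2$, bounds $\sum\delta_k^{n/2}$ over this class by $C(n,\kappa)$. The same bound holds for $\sum\delta_k^p$.

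*Class 2: $a_k\le\kappa\delta_i<\delta_k$.* By (2) and (4),

$$\delta_k\le\langle u_k,x_k-x_m\rangle\le n\delta_i+a_k\le L\delta_k,\qquad k<m\le j.$$

Fix $r=2^{-\nu}$, where $\nu\ge0$ is an integer. Let $k_1<\dots<k_T$ be the indices of this class with $r/2<\delta_k\le r$. Let $X_s$ be the convex hull of $x_{k_s},\dots,x_{k_T},x_j$, and let $X_{T+1}=\{x_j\}$.

Along $u_{k_s}$, the set $X_s$ has width at most $Lr$, and the maximum falls by at least $r/2$ on passing to $X_{s+1}$. Lemma 2.2 gives

$$T\le n(2L+4)^n\log(1+2^\nu).$$

Multiplying by $2^{-\nu p}$ and summing over $\nu$, we bound $\sum\delta_k^p$ over this class by $C(n,p,\kappa)$.

*Class 3: $\max\{a_k,\delta_k\}\le\kappa\delta_i$.* Fix $i$, and consider only the indices of this class with parent $i$. Put $z_k=\langle u_i,x_k\rangle$, and let $x_k'$ be the projection of $x_k$ on the orthogonal complement of $u_i$.

Since $\ell_i(x_k)=t_k$, the number $z_k-\delta_it_k$ does not depend on $k$. Thus the $z_k$ are nondecreasing and lie in an interval of length $\delta_i$. For two such indices $k<m$, (2) yields

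$$\langle e_k,x_k'-x_m'\rangle+(z_m-z_k)\ge\delta_k. \tag{5}$$

Fix $r=2^{-\nu}\kappa\delta_i$. Divide the indices with $r/2<\max\{a_k,\delta_k\}\le r$ into at most $2\delta_i/r$ groups, in each of which $z_k$ varies by at most $r$. Within a group, put

$$y_k=(x_k',z_k/r)\in E^n,\qquad v_k^0=(e_k/r,-1),\qquad v_k^1=(0,-1).$$

For $m>k$, we have $\langle v_k^0,y_k-y_m\rangle\ge\delta_k/r$ by (5), and $\langle v_k^1,y_k-y_m\rangle\ge0$.

For the indices with $a_k>r/2$, the two vectors span an area of at least $1/2$. Lemma 2.1 with $q=1$ then bounds $\sum(\delta_k/r)^{n/2}$. For the remaining indices, $\delta_k/r>1/2$, and Lemma 2.1 with $q=0$ bounds their number. So each group contributes at most $C_0r^p$ to $\sum\delta_k^p$, where $C_0$ depends only on $n$.

Summing over the groups and over $\nu\ge0$, we find that the indices with parent $i$ contribute at most

$$2C_0\,\kappa^{p-1}\delta_i^p/(1-2^{1-p}).$$

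Since $p>1$, we can fix $\kappa=\kappa(n,p)$ so that this is at most $\delta_i^p/4$. Summation over $i<j$ shows that Class 3 contributes at most $S_j/4$. This proves (3). □

**Corollary 3.1.** Let $n\ge3$, and let $f$ be lsd on $K$. If $g_k=0$ for some $k<j$, then $\gamma_j=0$. Otherwise,

$$\gamma_j\le CD\Big(\sum_{k<j}\|g_k\|^{-n/2}\Big)^{-2/n}.$$

In particular, $F_j$ and $t_j$ tend to $M$ whenever $\sum\|g_k\|^{-n/2}$ diverges. If $\|g_k\|\le N$ for all $k$, then $\gamma_j\le CND\,j^{-2/n}$.

**Proof.** The first assertion follows from (1). For the others, take $p=n/2$ in Theorem 3.2. □

The norms may thus grow as fast as $k^{2/n}$ without loss of convergence of $F_j$ and $t_j$. For $n=2$ and $\|g_k\|\le N$, Theorem 3.2 gives $\gamma_j\le C(p)ND\,j^{-1/p}$ for every $p>1$.

## 4. Examples of Slow Convergence

We first construct long lists of deep cuts for a linear objective, and then convert them into runs.

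Write the points of $E^d$, $d\ge2$, as $(y,z)\in E^{d-1}\times E$, and put

$$Z_d=\{(y,z)\mid\|y\|\le1,\ 0\le z\le1\}.$$

A *standard cut* is a function

$$h(y,z)=\langle a,y\rangle+b-z,\qquad\|a\|\le1,\quad b\le1.$$

It is *satisfied* where $h\le0$. The next lemma provides many regions that can be cut in succession without damage to the later ones. It is a layered version of the cap packings used in Ref. 6.

**Lemma 4.1.** Let $d\ge3$ and $0<\rho\le1/100$. There are at least $c\rho^{-d/2}$ affine bijections $A_1,A_2,\dots$ of $E^{d-1}$ with the following properties. Here $h$ is any standard cut on $E^{d-1}$, $h^r=(\rho/2)\,h\circ A_r$, and $y^*=(0,\dots,0,1)$.

(a) The set $A_r^{-1}(Z_{d-1})$ lies in the unit ball.

(b) If $s>r$, then $h^r\le0$ on $A_s^{-1}(Z_{d-1})$.

(c) We have $\|\nabla h^r\|\le3/4$, $h^r(0)\le1/6$, and $h^r(y^*)\le-1/3$.

**Proof.** Write $y=(v,w)\in E^{d-2}\times E$. Take all pairs $(\bar v,\bar w)$ with

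$$\bar v\in3\sqrt\rho\,\mathbb Z^{d-2},\quad\|\bar v\|\le1/4,\qquad\bar w\in3\rho\,\mathbb Z\cap[0,1/4],$$

ordered by nondecreasing $\bar w$. There are at least $c\rho^{-d/2}$ of them. With each pair associate the map $A(v,w)=(v',w')$, where

$$v'=(v-\bar v)/\sqrt\rho,\qquad w'=(w-\bar w-2\langle\bar v,v\rangle+\|\bar v\|^2)/\rho.$$

Then

$$w-\|v\|^2=\bar w+\rho(w'-\|v'\|^2). \tag{6}$$

If $(v',w')\in Z_{d-1}$, then $\|v\|\le0.35$, and $w=\bar w+\|\bar v\|^2+2\sqrt\rho\langle\bar v,v'\rangle+\rho w'$ has modulus at most $0.38$. This proves (a).

Let $y\in A_s^{-1}(Z_{d-1})$ and $(v',w')=A_ry$, where $s>r$. Applying (6) to both maps, we get

$$w'\ge\|v'\|^2-1+(\bar w_s-\bar w_r)/\rho.$$

If $\bar w_s>\bar w_r$, then $w'\ge\|v'\|^2+2$. If $\bar w_s=\bar w_r$, then $\|v'\|\ge2$. In both cases $w'\ge\|v'\|+1$, which proves (b).

Finally,

$$2h^r(v,w)=\sqrt\rho\,\langle a,v-\bar v\rangle+\rho b+\bar w+2\langle\bar v,v\rangle-\|\bar v\|^2-w.$$

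The gradient in $v$ has norm at most $0.6$, and the value at the origin is less than $1/3$. This gives (c). □

Call a list $h_1,\dots,h_T$ of standard cuts on $E^d$ *$(\delta,\Delta)$-slow* if the following holds for each compact convex set $P\supset Z_d$ contained in the ball of radius $\Delta$ about the origin. For each $k$, every minimizer of $z$ on $P\cap\{h_l\le0,\ l<k\}$ satisfies $h_k\ge\delta$.

**Lemma 4.2.** For each $d\ge2$, there is $c_d>0$ such that, for all $0<\delta\le c_d$ and $\Delta\ge2$, there is a $(\delta,\Delta)$-slow list of length at least $c_d\delta^{-(d+1)/3}$.

**Proof.** For $d=2$, take $h_k=k\delta-z$ for $1\le k\le1/\delta$.

Let $d\ge3$, and let $\delta$ be small. Apply Lemma 4.1 with $\rho=\delta^{2/d}$, and retain the first $R$ maps, where $c/\delta\le R\le1/(8\delta)$. Choose $\Delta'\geq2$ so that each of them maps the ball of radius $\Delta$ into the ball of radius $\Delta'$. By induction, there is a $(2\delta/\rho,\Delta')$-slow list $h_1,\dots,h_{T'}$ on $E^{d-1}$ with $T'\ge c(\rho/\delta)^{d/3}$.

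Let $\omega_r(y)$ be the last coordinate of $A_ry$, and put

$$\zeta_r(y)=2r\delta+\eta\,\omega_r(y).$$

Here $\eta>0$ is so small that, for all $r\le R$, we have $\|\nabla\zeta_r\|\le1/4$ and

$$(2r-\tfrac12)\delta\le\zeta_r(y)\le(2r+\tfrac12)\delta,\qquad\|y\|\le\Delta.$$

The new list consists of $R$ blocks. Block $r$ is

$$\zeta_r(y)-z,\qquad h_1^r(y)+\zeta_r(y)-z,\quad\dots,\quad h_{T'}^r(y)+\zeta_r(y)-z.$$

These cuts are standard by (c). Their number is at least

$$RT'\ge c\,\delta^{-1}\delta^{-(d-2)/3}=c\,\delta^{-(d+1)/3}.$$

It remains to prove that the list is slow. Let $P^r$ be the part of $P$ satisfying all blocks before block $r$. By (c), the point

$$o_r=\big(y^*,(2r-\tfrac32)\delta\big)$$

lies in $P^r$ and satisfies all cuts of block $r$ except the first. Every minimizer of $z$ on $P^r$ therefore has $z\le(2r-\frac32)\delta$, and so violates the first cut by at least $\delta$.

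Now suppose that the first cut and the next $l-1$ cuts of block $r$ have been added, and let $(y,z)$ be a minimizer. Then $z=\zeta_r(y)$, since otherwise a small step toward $o_r$ would be feasible and would decrease $z$. Hence $y$ minimizes $\omega_r$ on

$$P'\cap\{h^r_1\le0,\dots,h^r_{l-1}\le0\},\qquad\text{where } P'=\{y\mid(y,\zeta_r(y))\in P^r\}.$$

The set $P'$ is compact and convex. It contains $A_r^{-1}(Z_{d-1})$, by (a), (b), and the inequalities $0\le\zeta_s\le\zeta_r\le1$, valid for $s<r$ and $\|y\|\le\Delta$. The induction hypothesis thus applies to $A_r(P')$ and gives $h_l(A_ry)\ge2\delta/\rho$. The next cut therefore has the value $h_l^r(y)\ge\delta$. □

**Theorem 4.1.** Let $n\ge2$ and $K=[-1,1]^{n-1}\times[0,3n+4]$, and let $T\ge1$. For each of the statements below, there are a quasiconvex 1-Lipschitz function $f$ on $E^n$ and a run on $K$ for which the statement holds. In this run, $g_k$ is the shortest lower subgradient of $f$ at $x_k$ on $E^n$, for $0\le k\le T$.

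(i) For $1\le k\le T$, the point $(x_k,t_k)$ is an optimal vertex of $(P_k)$, and $F_{T+1}-M\ge c\,T^{-2/n}$.

(ii) For $1\le k\le T$, the program $(P_k)$ has a unique optimal solution, and $F_{T+1}-M\ge c\,T^{-3/(n+1)}$.

**Proof.** We first choose standard cuts $h_1,\dots,h_T$, a linear function $\varphi=z+\langle\xi,y\rangle$ with $\|\xi\|\le1/n$, and minimizers $x_k$ of $\varphi$ on

$$K_k=K\cap\{h_l\le0,\ l<k\},$$

such that $h_k(x_k)\ge\delta$.

For (ii), take the first $T$ cuts of a list from Lemma 4.2, with $\delta=cT^{-3/(n+1)}$ and with $\Delta$ large enough for $K$. For a small generic $\xi$, the function $\varphi$ has a unique minimizer $x_k$ on each of the polytopes $K_k$, and this point also minimizes $z$.

For $n=2$, (i) follows from (ii). For (i) with $n\ge3$, take $\delta=cT^{-2/n}$ and $\xi=0$. Apply Lemma 4.1 with $d=n$ and $\rho=2\delta$, and put

$$h_k(y,z)=\delta(1-\omega_k(y))-z,$$

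where $\omega_k(y)$ is the last coordinate of $A_ky$. These cuts are standard by (c). By (a) and (b), the face $z=0$ of $K_k$ contains $(A_k^{-1}(0),0)$. Let $x_k$ be a vertex of this face that minimizes $\omega_k$. Then $h_k(x_k)\ge\delta$.

We now construct the run. Put $H=3n+4$, $x_0=(0,H)$, and $f_k=-k/(T+1)$ for $0\le k\le T$. Define

$$\ell_0=\varphi-H,\qquad\ell_k=\ell_0+\beta_kh_k,\qquad\beta_k=\frac{f_k-\ell_0(x_k)}{h_k(x_k)},\quad 1\le k\le T.$$

Then $\ell_k(x_k)=f_k$. The point $o=(0,2)$ satisfies $h_k(o)\le-1$ for all $k$, so $\ell_0(x_k)\le\ell_0(o)=2-H$ for $k\ge1$. On $K$, we have $\varphi\ge-1$ and $h_k\le n$. It follows that $3<\beta_k\le(H+1)/\delta$.

We claim that the minimizers of $\max_{l<k}\ell_l$ on $K$ are exactly the minimizers of $\varphi$ on $K_k$. On $K_k$, this maximum equals $\ell_0$. At a point $x\in K\setminus K_k$, it equals $\ell_0(x)+v$, where $v=\max_{1\le l<k}\beta_lh_l(x)>0$. The point $x'=(3x+vo)/(3+v)$ lies in $K_k$, and

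$$\ell_0(x')-\ell_0(x)\le3v/(3+v)<v.$$

This proves the claim. Consequently, $(x_k,\ell_0(x_k))$ is an optimal vertex of $(P_k)$, and in case (ii) it is the only optimal solution.

Define

$$f(x)=\max_{0\le k\le T}\min\{f_k,\ell_k(x)\}.$$

This function is quasiconvex, with Lipschitz constant at most $C/\delta$. We have $\ell_l(x_k)\le2-H<f_k$ for $l<k$, and $f_l<f_k$ for $l>k$. Hence $f=\min\{f_k,\ell_k\}$ near $x_k$, and in particular $f(x_k)=f_k$.

If $f(x)<f_k$, then $\ell_k(x)\le f(x)$. So $g_k=\nabla\ell_k$ is a lower subgradient on $E^n$. It is nonzero, since $\ell_k(o)<\ell_k(x_k)$. By the local form of $f$, any lower subgradient $g$ at $x_k$ on $E^n$ satisfies $\langle g,u\rangle\le\langle g_k,u\rangle$ whenever $\langle g_k,u\rangle<0$. This forces $g=\lambda g_k$ with $\lambda\ge1$, so $g_k$ is the shortest one.

Finally, $M\le f(o)\le2-H$, whence $f(x_k)-M\ge1$ for $0\le k\le T$. Division of $f$ by $C/\delta$ completes the proof. □

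For $n\ge3$, Corollary 3.1 and Theorem 4.1(i) show that the worst-case number of steps with bounded lower subgradients has exact order $\epsilon^{-n/2}$. For $n\ge2$, the exponent $p$ in Theorem 3.2 cannot be taken below $n/2$.

## 5. Lengthening the Lower Subgradients

In Ref. 1, short lower subgradients are recommended, since they give the largest immediate increase of the lower bound. We now show that suitably long ones give a much better worst-case rate. Gradients are also multiplied by factors greater than 1 in the method of Westerlund et al. (Ref. 14), where the purpose is to make the cuts valid. Here the cuts are already valid, and the factors control the position of the iterates.

Let $f$ be blsd on $K$ with bound $N>0$. Suppose that, at each iterate, we are given an arbitrary $\hat g_k\in\partial^-f(x_k)$ with $\|\hat g_k\|\le N$. Fix $\epsilon>0$, and put

$$\theta=2(n+1),\qquad J=1+\left\lceil(1+\theta^3)^n\left[1+n(2\theta)^n\log(1+2ND/\epsilon)\right]\right\rceil,$$

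$$U=f(x_0)+ND,\qquad s_0=4ND\,e^{J/\theta},\qquad s_k=U-t_k,\quad k\ge1.$$

At step $k$, solve the auxiliary linear program

$$w_k=\max_{x\in X_k}\langle\hat g_k,x_k-x\rangle,\qquad X_k=\{x\in K\mid\langle\hat g_i,x-x_i\rangle\le0,\ i<k\}.$$

If $w_k\le\epsilon$, take $g_k=\hat g_k$, solve $(P_{k+1})$, and stop. Otherwise, take

$$g_k=\lambda_k\hat g_k,\qquad\lambda_k=\max\{1,\theta s_k/w_k\},$$

and continue. Since $g_k\in\partial^-f(x_k)$, this is a run in the sense of Section 2. No earlier cut is altered.

**Theorem 5.1.** Whichever optimal solutions of the programs $(P_k)$ are chosen, this run stops at some step $k\le J$, and then

$$f(x_k)-\epsilon\le t_{k+1}\le M.$$

For $\epsilon\le ND$, the number of steps is therefore at most $n^{O(n)}\log(2ND/\epsilon)$.

**Proof.** By (1), $x_k\in X_k$. If the run stops at step $k$, then $x_{k+1}\in X_k$ gives

$$t_{k+1}\ge\ell_k(x_{k+1})\ge f(x_k)-w_k\ge f(x_k)-\epsilon.$$

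Suppose, therefore, that $w_k>\epsilon$ for $0\le k\le J$. We derive a contradiction. Note that $0\le U-f\le2ND$ on $K$, that $U-\ell_i\ge0$ on $X_k$ for $i<k$, and that

$$s_k=\max_{x\in K}\min_{i<k}\,[U-\ell_i(x)],\qquad k\ge1. \tag{7}$$

We first show that $s_k$ remains large. Let $z\in X_k$ attain $w_k$, and put $y=(\theta x_k+z)/(\theta+1)$. For $i<k$, we have $U-\ell_i(y)\ge\theta s_k/(\theta+1)$. Also,

$$U-\ell_k(y)\ge\lambda_kw_k/(\theta+1)\ge\theta s_k/(\theta+1).$$

By (7), $s_{k+1}\ge\theta s_k/(\theta+1)$. Hence, for $k\le J$,

$$s_k\ge s_0e^{-k/\theta}\ge4ND.$$

Since $w_k\le ND$, it follows that $\lambda_k=\theta s_k/w_k$.

We divide $1,\dots,J$ into consecutive *stages*. Suppose that a stage begins at $a$. Put $X=X_a$, and let $\bar x$ be the centroid of $X$ in its affine hull. By the classical theorem of Minkowski and Radon (see Ref. 15),

$$\bar x-(x-\bar x)/n\in X,\qquad x\in X. \tag{8}$$

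For $k\ge a$, put $W_k=W(X,\hat g_k)$, so that $W_k\ge w_k>\epsilon$. The stage ends at the first index $b\ge a$ with

$$\langle\hat g_b,x_b-\bar x\rangle<W_b/\theta, \tag{9}$$

or at $b=J$ if there is no earlier such index.

*Length of a stage.* By (8), $\bar x=(x_a+nz)/(n+1)$ for some $z\in X$. Hence $U-\ell_i(\bar x)\ge2s_a/\theta$ for $i<a$. For $a\le i<b$, the failure of (9) gives

$$U-\ell_i(\bar x)\ge\lambda_iW_i/\theta\ge s_i.$$

By (7) and induction, $s_k\ge2s_a/\theta$ for $a\le k\le b$.

Let $a\le k<m\le b$. The failure of (9) before $b$ shows that $\bar x\in X_k$, and then that $w_k\ge W_k/\theta$. By (1),

$$\lambda_k\langle\hat g_k,x_k-x_m\rangle\ge s_m-2ND\ge s_m/2\ge s_a/\theta\ge s_k/\theta.$$

Therefore,

$$\langle\hat g_k,x_k-x_m\rangle\ge w_k/\theta^2\ge W_k/\theta^3.$$

It follows that the sets $x_k+\theta^{-3}(X-\bar x)$, $a\le k\le b$, have disjoint relative interiors. They all lie in $\bar x+(1+\theta^{-3})(X-\bar x)$. Comparing volumes in the affine hull of $X$, we see that a stage has at most $(1+\theta^3)^n$ indices.

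*Number of stages.* Every stage, except possibly the last, ends with (9). By (8),

$$\max_{x\in X}\langle\hat g_b,x-\bar x\rangle\ge W_b/(n+1)=2W_b/\theta.$$

On $X_{b+1}$, the same function is less than $W_b/\theta$, by (9). With $r=\epsilon/(2N)$, the maximum thus falls by at least

$$W_b/\theta\ge(W_b+2r\|\hat g_b\|)/(2\theta).$$

Apply Lemma 2.2 to the sets $X_a$ with which the stages begin. It shows that there are at most $1+n(2\theta)^n\log(1+2ND/\epsilon)$ stages. The product of our two bounds is less than $J$, a contradiction. □

The theorem applies to the functions of Section 4, and to every convex function with bounded subgradients on $K$. The order $\log(1/\epsilon)$ is optimal in fixed dimension: no deterministic method based on values and subgradients does better, even for convex functions on a cube (Ref. 10).

The factors $\lambda_k$ are large. Since $s_k\le s_1=ND+\theta s_0$ for $k\ge1$, they are bounded by a power of $2ND/\epsilon$ when $\epsilon\le ND$, but the exponent depends on $n$. Also, the dependence of $J$ on $n$ is much worse than for the center of gravity method.

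## 6. Concluding Remarks

We have replaced the boundedness hypothesis in Plastria's convergence theorem by quantitative estimates valid for all lsd functions. We have found the exact worst-case order of his algorithm for $n\ge3$, and shown that the choice of lengths alone reduces this order to $\log(1/\epsilon)$ for a prescribed $\epsilon$.

Three questions remain open. For $n=2$, we do not know whether Theorem 3.2 holds with $p=1$. For $n\ge3$ and runs in which all linear programs have unique solutions, the exponent of $1/\epsilon$ lies between $(n+1)/3$ and $n/2$, and its value is not determined here. Finally, we do not know whether some rule for the lengths makes the number of steps polynomial in both $n$ and $\log(1/\epsilon)$.

## References

1. PLASTRIA, F., *Lower Subdifferentiable Functions and Their Minimization by Cutting Planes*, Journal of Optimization Theory and Applications, Vol. 46, pp. 37–53, 1985.
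2. KELLEY, J. E., *The Cutting Plane Method for Solving Convex Programs*, SIAM Journal on Applied Mathematics, Vol. 8, pp. 703–712, 1960.
3. CHENEY, E. W., and GOLDSTEIN, A. A., *Newton's Method for Convex Programming and Tchebycheff Approximation*, Numerische Mathematik, Vol. 1, pp. 253–268, 1959.
4. LAN, G., *Complexity of Stochastic Dual Dynamic Programming*, Mathematical Programming, Vol. 191, pp. 717–754, 2022.
5. NESTEROV, Y., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, Massachusetts, 2004.
6. ZHANG, S., and SUN, X. A., *Stochastic Dual Dynamic Programming for Multistage Stochastic Mixed-Integer Nonlinear Optimization*, Mathematical Programming, Vol. 196, pp. 935–985, 2022.
7. XU, H., *Level Function Method for Quasiconvex Programming*, Journal of Optimization Theory and Applications, Vol. 108, pp. 407–437, 2001.
8. PENOT, J. P., and QUANG, P. H., *Cutting Plane Algorithms and Approximate Lower Subdifferentiability*, Journal of Optimization Theory and Applications, Vol. 148, pp. 455–470, 2011.
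9. KIWIEL, K. C., *Convergence and Efficiency of Subgradient Methods for Quasiconvex Minimization*, Mathematical Programming, Vol. 90, pp. 1–25, 2001.
10. NEMIROVSKY, A. S., and YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, New York, 1983.
11. ARTSTEIN, S., MILMAN, V., SZAREK, S., and TOMCZAK-JAEGERMANN, N., *On Convexified Packing and Entropy Duality*, Geometric and Functional Analysis, Vol. 14, pp. 1134–1141, 2004.
12. DUDLEY, R. M., *Metric Entropy of Some Classes of Sets with Differentiable Boundaries*, Journal of Approximation Theory, Vol. 10, pp. 227–236, 1974.
13. LIU, A., PAES LEME, R., and SCHNEIDER, J., *Optimal Contextual Pricing and Extensions*, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, pp. 1059–1078, 2021.
14. WESTERLUND, T., SKRIFVARS, H., HARJUNKOSKI, I., and PÖRN, R., *An Extended Cutting Plane Method for a Class of Non-Convex MINLP Problems*, Computers and Chemical Engineering, Vol. 22, pp. 357–365, 1998.
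15. BONNESEN, T., and FENCHEL, W., *Theorie der Konvexen Körper*, Springer, Berlin, Germany, 1934.
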